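\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{remarks}[thm]{Remarks}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\HH}[2]{H(#1 \mathbin{\|} #2)}
\newcommand{\II}[2]{I(#1 \mathbin{\|} #2)}
\newcommand{\IIb}[2]{I\bigl(#1 \mathbin{\big\|} #2\bigr)}

\title{Relative entropy from one identity on three outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Leinster showed that relative entropy, on the pairs of finite probability
distributions where it is finite, is determined up to a constant factor by
measurability in the second argument, symmetry, vanishing on the diagonal
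and the chain rule. We give a simpler proof, based on a single identity for
distributions on three outcomes. A few more lines show that symmetry follows
from the other three axioms.
\end{abstract}

\section{Introduction}

The relative entropy, or Kullback--Leibler divergence, of probability
distributions $\p = (p_1, \ldots, p_n)$ and $\rr = (r_1, \ldots, r_n)$ is
\[
\HH{\p}{\rr} = \sum_{i \colon p_i > 0} p_i \log \frac{p_i}{r_i}.
\]
We consider it on the pairs for which it is finite. It is measurable in
$\rr$, it is unchanged when the outcomes are relabelled, it is zero when
$\p = \rr$, and it obeys a chain rule for experiments performed in two
stages. A theorem of Leinster (\cite{Lein}, Theorem~2.1) says that only the
constant multiples of $H$ have all four properties.

A closely related result is implicit in earlier work of Kannappan and
Ng~\cite{KaNg}, who solved a functional equation in four variables.
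Leinster's argument is much shorter, and is the simplest that we have found
in the literature. It first treats $\p = (1, 0)$, using Cauchy's functional
equation. To reach general $\p$, it then uses a construction of Baez and
Fritz~\cite{BaFr}, in which a small multiple of $\p$ is fitted underneath
$\rr$ and a pair of distributions on $2n$ outcomes is evaluated in two ways.

We show that this second construction is unnecessary, because the
calculation that yields Cauchy's equation can do the rest too. In the
distribution $(p, 0, 1 - p)$, the middle outcome can be grouped with either
of its neighbours, and the result is $(p, 1 - p)$ both times. So the chain
rule gives an identity in which the first distribution stays fixed while the
second moves. At $p = 1$, the identity is Cauchy's equation, and tells us
which multiple of $H$ to subtract. For other $p$, it says that what remains
does not depend on the second distribution. We may then take the second
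distribution equal to the first, and get zero. This settles the case of two
outcomes, and the others follow by induction.

Section~\ref{sec:main} contains this proof of Leinster's theorem
(Theorem~\ref{thm:main}) and a comparison with earlier ones. In
Section~\ref{sec:nosym} we remove the symmetry axiom, keeping the other
three (Theorem~\ref{thm:nosym}).

\section{Relative entropy}
\label{sec:main}

Let $\Delta_n$ be the set of probability distributions on
$\{1, \ldots, n\}$. The pairs with finite relative entropy form the set
\[
A_n = \bigl\{ (\p, \rr) \in \Delta_n \times \Delta_n :
r_i = 0 \text{ implies } p_i = 0 \bigr\}.
\]
For $\w \in \Delta_n$ and $\p^i \in \Delta_{k_i}$ ($1 \leq i \leq n$), let
$\w \circ (\p^1, \ldots, \p^n) \in \Delta_{k_1 + \cdots + k_n}$ be the
concatenation of the vectors $w_1 \p^1, \ldots, w_n \p^n$. The axioms below
concern a sequence of functions
$I = \bigl(\II{-}{-} \colon A_n \to \R\bigr)_{n \geq 1}$.

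\begin{description}
\item[Measurability in the second argument]
With $\p \in \Delta_n$ fixed, $\II{\p}{\rr}$ is a Lebesgue measurable
function on $\{\rr : (\p, \rr) \in A_n\}$.

\item[Symmetry]
Applying the same permutation to the coordinates of $\p$ and $\rr$ leaves
$\II{\p}{\rr}$ unchanged.

\item[Vanishing]
Every distribution $\p$ has $\II{\p}{\p} = 0$.

\item[Chain rule]
If $(\w, \vv) \in A_n$ and $(\p^i, \rr^i) \in A_{k_i}$ for
$1 \leq i \leq n$, then
\[
\IIb{\w \circ (\p^1, \ldots, \p^n)}{\vv \circ (\rr^1, \ldots, \rr^n)}
=
\II{\w}{\vv} + \sum_{i = 1}^n w_i \II{\p^i}{\rr^i}.
\]
\end{description}

Relative entropy satisfies the first three by inspection, and the fourth
because the logarithm of $w_i p^i_j / (v_i r^i_j)$ splits as
$\log(w_i/v_i) + \log(p^i_j/r^i_j)$ whenever $w_i p^i_j > 0$. Each axiom is
preserved by linear combinations. This gives the easy half of the theorem.

\begin{thm}[Leinster]
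\label{thm:main}
For a sequence $I = \bigl(\II{-}{-} \colon A_n \to \R\bigr)_{n \geq 1}$,
these conditions are equivalent:
\begin{enumerate}
\item $I$ is measurable in the second argument and satisfies symmetry,
vanishing and the chain rule;
\item $I = cH$ for a real constant $c$.
\end{enumerate}
\end{thm}

Like the proofs in~\cite{BaFr} and~\cite{Lein}, ours uses the classical
solution of Cauchy's equation~\cite{AlOr}, whose short proof is recalled in
Remark~\ref{rmk:cauchy}:
\begin{itemize}
\item[(C)] \emph{If $L \colon (0, 1) \to \R$ is Lebesgue measurable and
$L(st) = L(s) + L(t)$ for all $s, t \in (0, 1)$, then $L = -c \log$ for some
$c \in \R$.}
\end{itemize}
For $0 \leq p \leq 1$ and $0 < r < 1$, put
\[
F(p, r) = \IIb{(p, 1 - p)}{(r, 1 - r)}.
\]

\begin{lemma}
\label{lemma:key}
If $I$ satisfies vanishing and the chain rule, then for $0 \leq p \leq 1$
and $0 < a < b < 1$,
\begin{equation}
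\label{eq:key}
F(p, b) + p\, F\bigl(1, \tfrac{a}{b}\bigr)
=
F(p, a) + (1 - p)\, F\bigl(0, \tfrac{b - a}{1 - a}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Apply the chain rule to $\IIb{(p, 0, 1 - p)}{(a, b - a, 1 - b)}$, grouping
either the first two outcomes or the last two:
\begin{alignat*}{2}
(p, 0, 1 - p)
&= (p, 1 - p) \circ \bigl((1, 0), (1)\bigr)
&&= (p, 1 - p) \circ \bigl((1), (0, 1)\bigr), \\
(a, b - a, 1 - b)
&= (b, 1 - b) \circ \bigl((\tfrac{a}{b}, \tfrac{b - a}{b}), (1)\bigr)
&&= (a, 1 - a) \circ
\bigl((1), (\tfrac{b - a}{1 - a}, \tfrac{1 - b}{1 - a})\bigr).
\end{alignat*}
Since $\II{(1)}{(1)} = 0$, the two results are the two sides
of~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume~(i). Taking $(p, a, b) = (1, st, s)$ in~\eqref{eq:key} gives
$F(1, st) = F(1, s) + F(1, t)$, so $F(1, r) = -c \log r$ for some $c$,
by~(C). This is also the value of $cH$ at $((1, 0), (r, 1 - r))$. Replacing
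$I$ by $I - cH$, we may therefore assume that $F(1, -) = 0$, and must show
that $I = 0$.

By symmetry, $F(0, r) = F(1, 1 - r) = 0$. So~\eqref{eq:key} now reads
\[
F(p, b) = F(p, a).
\]
Hence $F(p, r) = F(p, p) = 0$ for $0 < p < 1$, and $F$ is identically zero.
The only pairs in $A_2$ not covered by $F$ have $\rr = (1, 0)$ or $(0, 1)$,
which forces $\p = \rr$. Thus $I = 0$ on $A_2$, as it is on $A_1$.

Finally, let $(\p, \rr) \in A_n$ with $n \geq 3$, and split off the first
outcome:
\[
\p = (p_1, 1 - p_1) \circ \bigl((1), \p'\bigr),
\qquad
\rr = (r_1, 1 - r_1) \circ \bigl((1), \rr'\bigr),
\]
choosing $\p' = \rr'$ if $p_1 = 1$. Since $r_1 = 1$ implies $p_1 = 1$, we
have $((p_1, 1 - p_1), (r_1, 1 - r_1)) \in A_2$ and
$(\p', \rr') \in A_{n - 1}$. The chain rule gives
$\II{\p}{\rr} = (1 - p_1) \II{\p'}{\rr'}$, which is zero by induction.
\end{proof}

\begin{remark}
\label{rmk:cauchy}
For completeness, here is a proof of~(C), following Alexiewicz and
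Orlicz~\cite{AlOr}. Put $c = L(e^{-1})$ and $g(x) = L(e^{-x}) - cx$ for
$x > 0$. Then $g$ is measurable and additive with $g(1) = 0$, so it has
period~$1$. By periodicity and then additivity,
\[
\int_0^1 \frac{dx}{1 + |g(x)|}
= \int_0^1 \frac{dx}{1 + |g(2x)|}
= \int_0^1 \frac{dx}{1 + 2|g(x)|}.
\]
It follows that $g = 0$ almost everywhere. Given $x > 0$, we can therefore
choose $y > 0$ with $g(y) = g(x + y) = 0$, and then $g(x) = 0$.
\end{remark}

\begin{remarks}
\label{rmks:history}
\leavevmode
\begin{enumerate}
\item
The closest earlier proof is Leinster's (\cite{Lein}, Section~2, and
\cite{LeinED}, Section~3.5). Jak\v{s}i\'c follows the same plan under a
continuity hypothesis (\cite{Jaks}, Section~5.2). In~\cite{Lein} there are
five steps:
\begin{enumerate}
\item a formula for deleting the zero coordinates of $\p$;
\item Cauchy's equation for $F(1, -)$, obtained from the distribution
$(1, 0, 0)$;
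\item an appeal to~(C);
\item for $\p$ of full support, the construction of Baez and Fritz: choose
$\alpha > 0$ with $\alpha\p \leq \rr$, and evaluate
$\II{(\p, \mathbf{0})}{(\alpha\p, \rr - \alpha\p)}$ before and after
shuffling its $2n$ coordinates;
\item an extension from full support to arbitrary $\p$.
\end{enumerate}
We have kept (b) and~(c), which already appear in~\cite{BaFr}. Indeed,
Lemma~\ref{lemma:key} is step~(b) with $(p, 0, 1 - p)$ in place of
$(1, 0, 0)$. This change removes the need for (a), (d) and~(e), at the cost
of the closing induction. In particular, there is no auxiliary scale
$\alpha$ and no doubling of the outcomes. Once $H$ is known to satisfy the
axioms, the only values of it that we compute are at $\p = (1, 0)$.

\item
Grouping three outcomes in two ways is a standard device in the axiomatic
theory of information. It is the source of the equation
\[
F(x, y) + (1 - x) F\bigl(\tfrac{u}{1 - x}, \tfrac{v}{1 - y}\bigr)
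=
F(u, v) + (1 - u) F\bigl(\tfrac{x}{1 - u}, \tfrac{y}{1 - v}\bigr)
\]
solved by Kannappan and Ng~\cite{KaNg}. Given symmetry, \eqref{eq:key} is
its boundary case $(x, u, y, v) = (p, 1 - p, a, 1 - b)$. Our observation is
that, when $I$ vanishes on the whole diagonal, this case is enough and the
general equation need not be solved. Kannappan and Ng assume more
measurability but less vanishing (see \cite{Lein}, Remark~2.7), and we have
not reproved that variant.
\end{enumerate}
\end{remarks}

\section{Relative entropy without symmetry}
\label{sec:nosym}

Symmetry entered the proof above only once, to pass from $F(1, -) = 0$ to
$F(0, -) = 0$. The distribution $(0, 1, 0)$ provides another way to do this.
We have not found the resulting stronger theorem in the literature.

\begin{thm}
\label{thm:nosym}
For a sequence $I = \bigl(\II{-}{-} \colon A_n \to \R\bigr)_{n \geq 1}$,
these conditions are equivalent:
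\begin{enumerate}
\item $I$ is measurable in the second argument and satisfies vanishing and
the chain rule;
\item $I = cH$ for a real constant $c$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to show, assuming~(i), that $F(1, -) = 0$ implies
$F(0, -) = 0$. Let $0 < a < b < 1$. Pair the two decompositions
\[
(0, 1, 0)
= (1, 0) \circ \bigl((0, 1), (1)\bigr)
= (0, 1) \circ \bigl((1), (1, 0)\bigr)
\]
with those of $(a, b - a, 1 - b)$ in the proof of Lemma~\ref{lemma:key}. The
chain rule gives
\[
F(1, b) + F\bigl(0, \tfrac{a}{b}\bigr)
=
F(0, a) + F\bigl(1, \tfrac{b - a}{1 - a}\bigr),
\]
that is, $F(0, a/b) = F(0, a)$. As $b$ runs through $(a, 1)$, so does $a/b$.
Hence $F(0, -)$ is a constant, $k$ say. Equation~\eqref{eq:key} with $p = 0$
then gives $k = 2k$, so $k = 0$.
\end{proof}

\begin{remarks}
\leavevmode
\begin{enumerate}
\item
The proof uses measurability only of $F(1, -)$, vanishing only on $\Delta_1$
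and $\Delta_2$, and the chain rule only for $n = 2$. It does need to split
both the first outcome and the second. So it does not remove symmetry from
formulations in which the chain rule is replaced by a rule for splitting the
first outcome alone.

\item
None of the three remaining axioms can be omitted. As Leinster notes, the
cross entropy $\sum_{i \colon p_i > 0} p_i \log(1/r_i)$ fails only
vanishing. The function $\sum_i |p_i - r_i|$ fails only the chain rule. And
if $\phi \colon \R \to \R$ is additive but not $\R$-linear (such functions
exist by the axiom of choice), then
$\sum_{i \colon p_i > 0} p_i\, \phi\bigl(\log(p_i/r_i)\bigr)$ fails only
measurability.
\end{enumerate}
\end{remarks}

\end{document}
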